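# Near-Optimal Coordinate Descent on the Doubly Stochastic Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport and its nonlinear variants are optimization problems on the doubly stochastic manifold. A coordinate descent (CD) update on this manifold changes four entries and keeps both marginals exact. We ask how many such updates are needed. Descent on the objective itself can stall at constant error, and entropic regularization only turns the stall into an exponential delay. We remove this obstruction by keeping a small reserve of mass in a few rows and columns. For $n\times n$ couplings with arbitrary marginals and $\epsilon\ge 1/n$, the resulting algorithm minimizes any convex, coordinatewise smooth objective with bounded partial derivatives to accuracy $\epsilon$ in $O(n^2\log n/\epsilon)$ updates. It uses no Sinkhorn iteration, linear system, momentum or rounding. We prove a lower bound of $\Omega(n^2/\epsilon)$ for randomized methods that access a nonnegative iterate entry by entry, even if they may violate the marginals. On the same class, for large $n$, every deterministic full-gradient method reads $\Omega(n^2/\epsilon^2)$ partial derivatives.

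## 1 Introduction

We study the problem

$$\min_X f(X)\quad\text{s.t.}\quad X\in\Pi:=\{X\in\mathbb R^{m\times n}: X>0,\ X1_n=\mu,\ X^\top 1_m=\nu\},\tag{1}$$

where $\mu,\nu$ are positive probability vectors and $2\le m\le n$. Linear objectives give optimal transport (OT). Nonlinear ones include robust OT and the Gromov–Wasserstein problem. With the Fisher metric, $\Pi$ is the doubly stochastic manifold (Douik & Hassibi, 2019). Its Riemannian gradient requires a linear solve, and its standard retraction requires running the Sinkhorn algorithm to convergence.

Han, Jawanpuria & Mishra (2024) developed CD algorithms for several matrix manifolds. On $\Pi$, their update modifies one $2\times2$ submatrix in closed form, at cost $O(1)$. Their analysis, however, takes place in a compact neighbourhood of a critical point, with constants that depend on the neighbourhood. Solutions of transport problems typically lie on the boundary, where this analysis gives no information.

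The existing theory of feasible CD on polytopes does not fill the gap. It uses blocks of at least $m+n$ entries (Tseng & Yun, 2009; Xie et al., 2022), and the contraction guaranteed for uniformly sampled blocks of that size is exponentially small. To our knowledge, no near-linear bound was known for CD on (1) with updates of constant size.

We determine the complexity of such updates up to a logarithm. Our contributions are as follows.

- We exhibit a linear problem on which every descent method with $2\times2$ updates stalls, from a well-centred starting point. With entropic regularization $\gamma$, it needs $e^{\Omega(1/\gamma)}$ updates (Proposition 3.1).
- We construct an exactly feasible CD algorithm whose only state is the current coupling. For convex $f$ with coordinate smoothness $L$, it needs $O\big((L+mn+n/\epsilon)\log m/\epsilon\big)$ updates (Theorem 4.1). The constant is absolute, so it depends neither on the marginals nor on how close the iterates come to the boundary. Theorem 4.2 covers nonconvex $f$.
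- We prove that this rate is optimal up to the logarithm for $\epsilon\gtrsim1/n$ (Theorem 5.1). Exact feasibility therefore costs at most a logarithmic factor. We also show that deterministic full-gradient methods are polynomially slower, even with free retractions (Theorem 5.2).

**Table 1.** Entries read or written to reach accuracy $\epsilon$ for convex objectives, with $m=n$ and $L=n^2$. The theorems give the ranges of $\epsilon$.

| Method | Entries per update | Total |
|---|---|---|
| CD with coordinate Sinkhorn (Han et al., 2024) | 4 | may never reach $\epsilon$ |
| Mirror descent, excluding its projections | $n^2$ | $O(n^2\log n/\epsilon^2)$ |
| Any deterministic full-gradient method | $n^2$ | $\Omega(n^2/\epsilon^2)$ |
| **Algorithm 1** | **4** | $O(n^2\log n/\epsilon)$ |
| Any randomized entrywise method | any | $\Omega(n^2/\epsilon)$ |

## 2 Preliminaries

**Doubly stochastic manifold.** The tangent space of $\Pi$ consists of the matrices with zero row and column sums. The Fisher metric is $\langle U,V\rangle_X=\sum U_{ij}V_{ij}/X_{ij}$. The Riemannian gradient is the orthogonal projection of $X\odot\nabla f(X)$ onto the tangent space, so

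$$\|\mathrm{grad}f(X)\|_X^2=\min_{\alpha,\beta}\sum_{i,j}X_{ij}\big(\partial_{ij}f(X)-\alpha_i-\beta_j\big)^2.\tag{2}$$

For $r=(i,j,k,l)$, the *rectangle* $B_r=(e_i-e_k)(e_j-e_l)^\top$ is a tangent vector. It vanishes if $i=k$ or $j=l$. Every feasible change of a $2\times2$ submatrix has the form $X\mapsto X+tB_r$.

**Objective class.** Let $\bar\Pi$ be the closure of $\Pi$ and $f^*=\min_{\bar\Pi}f$. The class $\mathcal F(L)$ consists of the functions that are $C^1$ near $\bar\Pi$ and satisfy

$$|\partial_{ij}f(X)|\le1,\qquad f(X+tB_r)\le f(X)+t\langle\nabla f(X),B_r\rangle+\tfrac L2t^2$$

whenever $X,X+tB_r\in\bar\Pi$. The first condition fixes the scale of $f$. Linear OT has $L=0$. A quadratic with Hessian entries in $[-1,1]$ satisfies the second condition with $L=16$.

**Related works.** Appendix A discusses earlier algorithms and the techniques we borrow.

**Notations.** A *cell* is a pair $e=(i,j)$. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\odot$ for the entrywise product, $x_+=\max(x,0)$, $\mu(I)=\sum_{i\in I}\mu_i$ and $\mathrm{KL}(Y\|X)=\sum_eY_e\log(Y_e/X_e)$. Real arithmetic, including the scalar exponential, has unit cost.

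## 3 Proposed CD Framework

### 3.1 CD without a reserve

We first show that no choice of rectangles and stepsizes makes plain descent work.

**Proposition 3.1.** *Let $m=n$ be a multiple of 3 and let the marginals be uniform. Let $x_c(X)$ be the total mass of the cells with $j-i\equiv c\pmod 3$, and put $f=x_1/4+x_2$, so that $f^*=0$. Let $X_0$ be constant on each of the three classes, with $(x_0,x_1,x_2)=(\frac14,\frac12,\frac14)$. Consider any sequence of feasible $2\times2$ updates from $X_0$.*

1. *If $f$ never increases, then $f(X_K)\ge\frac1{16}$ for all $K$.*
2. *If $f_\gamma=f+\gamma\sum_eX_e\log X_e$ never increases, then $f(X_K)\ge\frac1{16}-3Ke^{-1/(8\gamma)}$. The minimizer of $f_\gamma$, in contrast, has $f\le\gamma\log3$.*

**Remark 3.2.** The coordinate Sinkhorn update of Han et al. (2024) multiplies the cross ratio of a $2\times2$ block by $\exp(-\eta\theta\|B_r\|_X^2)$, where $\eta$ is the stepsize and $\theta$ is the coordinate derivative. This ratio increases along $B_r$, so the update never increases a linear objective. Part 1 therefore applies to it for every stepsize and selection rule. This is consistent with their local theorems.

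### 3.2 CD with a reserve

Descent stalls because it empties the expensive cells through which later updates must pass. We therefore protect a small amount of mass in a thin set of rows and columns.

**Reserve.** Fix $\tau\in(0,\frac12]$. Take rows in order of decreasing $\mu_i$ until their mass reaches $\tau$, and call the resulting set $I$. Then

$$|I|\le\tau m+1,\qquad\text{and either }|I|=1\text{ or }\mu(I)<2\tau.\tag{3}$$

Choose a set $J$ of columns in the same way. The *hub* $H$ is the set of cells with $i\in I$ or $j\in J$. Let $a$ be $\mu$ conditioned on $I$, and let $b$ be $\nu$ conditioned on $J$. Define

$$w=\mu b^\top+a\nu^\top+ab^\top,\qquad \sigma=\tau/12,\qquad W=\sigma w.$$

The *reserve* $W$ has support $H$. Since $\tau a\le\mu$ and $\tau b\le\nu$,

$$W1_n\le\mu/4,\qquad W^\top1_m\le\nu/4,\qquad \textstyle\sum_eW_e=\tau/4.\tag{4}$$

We descend on $F=f+R$, where

$$R(X)=8\sum_{e\in H}\frac{(W_e-X_e)_+^2}{W_e}\in[0,2\tau].$$

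The function $R$ is convex and $\nabla F=\nabla f-P$. Here the *price* $P_e$ equals $16(1-X_e/W_e)_+$ on $H$ and zero elsewhere. The coordinate derivative $\theta_r=\langle\nabla F(X),B_r\rangle$ thus satisfies $|\theta_r|\le36$. A cell is *low* if $X_e<W_e/2$. Low cells belong to $H$ and have price above 8.

**Choice of basis.** We use two overcomplete families of rectangles. Each member has a weight $\omega$ and an inverse stepsize $h$.

A *gradient move* is indexed by $r=(i,j,k,l)$ with $k\in I$ and $l\in J$. It has

$$\omega_r=X_{ij}a_kb_l,\qquad h_r=L+\frac1{X_{ij}}+\frac1{\sigma\mu_ib_l}+\frac1{\sigma a_k\nu_j}+\frac1{\sigma a_kb_l}.$$

It is *active* if $(i,j)\notin H$ and none of its three *side cells* $(i,l),(k,j),(k,l)$ is low.

A *refill move* is indexed by $r=(i,j,k,l)$ with $(i,j)\in H$. It has

$$\omega'_r=w_{ij}\frac{X_{il}}{\mu_i}\frac{X_{kj}}{\nu_j},\qquad h'_r=L+\frac1{W_{ij}}+\frac1{X_{il}}+\frac1{X_{kj}}.$$

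It is *active* if $(i,j)$ is low and both *donor cells* $(i,l),(k,j)$ satisfy $X_e\ge W_e$.

**Retraction.** Along a gradient move we use

$$\mathrm{Retr}_X(tB_r)=X+X_{ij}\big(\exp(t/X_{ij})-1\big)B_r.$$

This curve starts at $X$ with velocity $B_r$ and preserves the marginals. It changes $X_{ij}$ multiplicatively and lets the hub absorb the difference.

**CD update.** Put $\eta=1/144$. An active move replaces $X$ by

$$X^+=\begin{cases}\mathrm{Retr}_X(-\eta\theta_rB_r/h_r)&\text{for a gradient move},\\ X+B_r/(8h'_r)&\text{for a refill move}.\end{cases}\tag{5}$$

An inactive move leaves $X$ unchanged. We sample moves in proportion to $\omega h$, so that short steps are taken more often. The total sampling weight does not depend on the iterate.

**Lemma 3.3.** *The number $Z=\sum_r\omega_rh_r+\sum_r\omega'_rh'_r$ is the same for all $X\in\Pi$, and*

$$Z\le4L+67mn+32(m+n)/\tau.$$

*After $O(mn+n\log n)$ preprocessing, a move can be sampled and executed with $O(\log n)$ arithmetic operations and at most four partial derivatives of $f$.*

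## 4 Algorithm and Analysis

> **Algorithm 1** (CD with a reserve)
>
> 1. Choose $\tau\in(0,\frac12]$ and $X_0\in\Pi$, by default $X_0=\mu\nu^\top$.
> 2. **For** $s=0,\dots,K-1$:
>    - Draw one move at $X_s$. A gradient move $r$ has probability $\omega_rh_r/Z$, and a refill move $r$ has probability $\omega'_rh'_r/Z$.
>    - If it is active, obtain $X_{s+1}$ from (5). Otherwise set $X_{s+1}=X_s$.

### Convergence and complexity of Algorithm 1

For every $f\in\mathcal F(L)$, the iterates stay in $\Pi$ and $F(X_s)$ never increases (Lemma C.1).

**On convex objectives.** Averaged over the hub indices, the coordinate derivative at $(i,j)$ is a reduced cost $\partial_{ij}F-\alpha_i-\beta_j$. Outside the hub, the algorithm therefore behaves like entropic mirror descent, with the prices playing the role of the Sinkhorn multipliers. Low cells disturb this behaviour. We show that the decrease of $F$ from refilling them pays for the disturbance.

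**Theorem 4.1 (Convex objectives).** *Let $f\in\mathcal F(L)$ be convex, with minimizer $X^*\in\bar\Pi$. Then*

$$\mathbb Ef(X_K)-f^*\le290\,\tau+\frac{144\,Z\,\big(\mathrm{KL}(X^*\|X_0)+27\big)}{K}.$$

*In particular, for $\epsilon\in(0,1]$, $\tau=\epsilon/580$ and $X_0=\mu\nu^\top$, the expected error is at most $\epsilon$ after*

$$K=O\Big(\Big(L+mn+\frac n\epsilon\Big)\frac{\log m}{\epsilon}\Big)$$

*updates.*

**On nonconvex objectives.** We also obtain a global counterpart of the stationarity bound of Han et al. (2024). The Fisher gradient is small near every vertex of $\bar\Pi$, so we add a second bound that also accounts for directions leaving a face.

**Theorem 4.2 (General objectives).** *For every $f\in\mathcal F(L)$ and every fixed $Y\in\bar\Pi$,*

$$\frac1K\sum_{s<K}\mathbb E\|\mathrm{grad}f(X_s)\|_{X_s}^2\le144^2\Big(\tau+\frac{3Z}K\Big),$$

$$\frac1K\sum_{s<K}\mathbb E\langle\nabla f(X_s),X_s-Y\rangle\le290\,\tau+\frac{144\,Z\,\big(\mathrm{KL}(Y\|X_0)+27\big)}K.$$

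**Complexity analysis.** For $\epsilon\ge1/m$ and $L\le mn$, Theorem 4.1 gives $O(mn\log m/\epsilon)$ updates. The thinness of the hub is what produces the rate $1/\epsilon$. For uniform marginals and $\tau\ge1/m$, a reserve of mass $\Theta(\tau)$ occupies a $\Theta(\tau)$ fraction of the cells. Each hub cell then has a reserve of order $1/(mn)$, so the steps do not shrink as the accuracy increases.

## 5 Lower Bounds

In this section $m=n$ and the marginals are uniform.

**Entrywise methods.** An *entrywise method* stores a matrix $X\ge0$ of total mass at most 2, which need not have the prescribed marginals. In one *operation* it names a cell $e$, may overwrite $X_e$, and then receives $f(X)$ and $\partial_ef(X)$. Memory, randomness and all other computation are free. At the end it outputs any $\hat X\in\bar\Pi$, so rounding is free too. An iteration of Algorithm 1 takes at most eight operations.

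**Theorem 5.1 (Entrywise methods).** *Let $T$ be an integer with $128\le T\le n/256$. For every randomized entrywise method that makes at most $n^2T/300$ operations, there is a convex $f\in\mathcal F(32nT)$ with*

$$\mathbb Ef(\hat X)-f^*\ge\frac1{16T}.$$

Take $T=\lfloor1/(17\epsilon)\rfloor$. For $16/n\le\epsilon\le2^{-12}$ and $2n/\epsilon\le L\le n^2$, the entrywise complexity of convex problems in $\mathcal F(L)$ is then between $\Omega(n^2/\epsilon)$ and $O(n^2\log n/\epsilon)$.

**Full-gradient methods.** A *full-gradient method* queries the pair $(f(X),\nabla f(X))$ at arbitrary matrices and outputs a point $\hat X\in\bar\Pi$. All other computation is free. This covers Riemannian gradient descent with any metric and retraction, with or without momentum.

**Theorem 5.2 (Full-gradient methods).** *Let $n$ be even and let $T$ be a positive integer with $8T^{5/4}\le n$. For every deterministic full-gradient method that makes fewer than $T$ queries, there is a convex $f\in\mathcal F(n^2)$ with $f(\hat X)-f^*\ge1/(3\sqrt T)$.*

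For small $\epsilon\ge n^{-2/5}$, such a method therefore reads $\Omega(n^2/\epsilon^2)$ partial derivatives. Algorithm 1 saves a factor of order $1/(\epsilon\log n)$, which reaches $n^{2/5}/\log n$.

## 6 Conclusion

A small reserve of mass turns $2\times2$ updates from a method that can stall into one with near-optimal global complexity. Three gaps remain. The upper and lower bounds differ by $\log n$. For $\epsilon\ll1/n$ the term $n/\epsilon^2$ dominates, and we do not prove it necessary. Finally, Theorem 5.1 does not cover methods that move all entries of the query point implicitly at unit cost. We have not optimized the constants or tested the algorithm numerically.

## References

- Allen-Zhu, Z. and Orecchia, L. Nearly linear-time packing and covering LP solvers. *Math. Program.*, 2019.
- Altschuler, J., Weed, J. and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
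- Ballu, M. and Berthet, Q. Mirror Sinkhorn: fast online optimization on transport polytopes. *ICML*, 2023.
- Blanchet, J., Jambulapati, A., Kent, C. and Sidford, A. Towards optimal running times for optimal transport. arXiv:1810.07717, 2018.
- Bonafini, M. and Schmitzer, B. Domain decomposition for entropy regularized optimal transport. *Numer. Math.*, 2021.
- van den Brand, J. et al. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.
- Diaconis, P. and Gangolli, A. Rectangular arrays with fixed margins. In *Discrete Probability and Algorithms*, 1995.
- Douik, A. and Hassibi, B. Manifold optimization over the set of doubly stochastic matrices: a second-order geometry. *IEEE Trans. Signal Process.*, 2019.
- Dvurechensky, P., Gasnikov, A. and Kroshnin, A. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
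- Dyer, M., Kannan, R. and Mount, J. Sampling contingency tables. *Random Struct. Algorithms*, 1997.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Han, A., Jawanpuria, P. and Mishra, B. Riemannian coordinate descent algorithms on matrix manifolds. *ICML*, 2024.
- Jambulapati, A., Sidford, A. and Tian, K. A direct Õ(1/ε) iteration parallel algorithm for optimal transport. *NeurIPS*, 2019.
- Lahn, N., Mulchandani, D. and Raghvendra, S. A graph theoretic additive approximation of optimal transport. *NeurIPS*, 2019.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
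- Tseng, P. and Yun, S. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.*, 2009.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Xie, Y., Wang, Z. and Zhang, Z. Randomized methods for computing optimal transport without regularization and their convergence analysis. arXiv:2212.07046, 2022.

## A Related works

**Feasible local methods.** The closest works are Han et al. (2024) and Xie et al. (2022). The latter follow Tseng & Yun (2009) in decomposing a feasible direction into sign-compatible circuits. On the transport polytope these are cycles with up to $2m$ cells, which explains their large blocks. Bonafini & Schmitzer (2021) study local updates for entropic OT and obtain a rate that deteriorates exponentially in $1/\gamma$. It is classical that optimality under pairwise exchanges is weaker than optimality. Proposition 3.1 shows that this obstruction traps every descent path from a well-centred interior point.

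**Other algorithms for transport.** For linear OT, Sinkhorn iteration with rounding takes $\tilde O(n^2/\epsilon^2)$ operations (Altschuler et al., 2017; Dvurechensky et al., 2018). The rate $\tilde O(n^2/\epsilon)$ is attained by a primal-dual method (Jambulapati et al., 2019). It is also attained by a reduction to the accelerated packing solver of Allen-Zhu & Orecchia (2019), followed by rounding (Blanchet et al., 2018). Lahn et al. (2019) obtain $O(n^2/\epsilon+n/\epsilon^2)$ with augmenting paths, and interior-point methods reach $\tilde O(n^2)$ (van den Brand et al., 2020). We claim no new running-time record for linear costs. There, our contribution is to reach the first-order rate by feasible local descent. For general convex objectives, Mirror Sinkhorn (Ballu & Berthet, 2023) avoids exact projections, but it uses full gradients and infeasible iterates.

**Borrowed techniques.** Rectangle moves, and coordinates anchored at a heaviest row and column, appear in the sampling of contingency tables (Diaconis & Gangolli, 1995; Dyer et al., 1997). Reading prices from a penalty on slack is standard for packing problems. Sampling in proportion to coordinate smoothness is due to Nesterov (2012). The entropy potential is that of mirror descent (Nemirovski & Yudin, 1983). Theorem 5.1 uses the idea of randomly hidden chains, as in Woodworth & Srebro (2016). Theorem 5.2 adapts the resisting oracle of Nemirovski & Yudin (1983) and Guzmán & Nemirovski (2015) to $\bar\Pi$.

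## B Proofs for Section 3

**Proof of Proposition 3.1.** The classes of $(i,j),(k,l)$ and those of $(i,l),(k,j)$ have the same sum modulo 3. Two unordered pairs of residues with the same sum are either equal, or one is $\{c,c\}$ and the other consists of the two remaining residues. Hence an update $X\mapsto X+tB_r$ changes $(x_0,x_1,x_2)$ by zero or by $\pm|t|v$, where

$$v\in\{(2,-1,-1),\ (-1,2,-1),\ (1,1,-2)\}.$$

Along these three vectors, $f$ has slopes $-\frac54,-\frac12,-\frac74$. The function $\psi=(x_1-x_2)/4$ has slopes $0,\frac34,\frac34$. So an update that decreases $\psi$ decreases it by $\frac34|t|$ and increases $f$ by at least $|t|/2$. Since $f\ge\psi$ and $\psi(X_0)=\frac1{16}$, part 1 follows.

For $x,y\in[0,1]$ with $|x-y|=|t|$, integration of $1+\log x$ gives $|x\log x-y\log y|\le|t|\log(e/|t|)$. If an update decreases $\psi$ without increasing $f_\gamma$, we therefore have

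$$|t|/2\le4\gamma|t|\log(e/|t|),\qquad\text{so}\qquad |t|\le e^{1-1/(8\gamma)}.$$

Each update thus decreases $\psi$ by at most $3e^{-1/(8\gamma)}$.

Finally, $\sum_eX_e\log X_e\ge-\log n^2$ on $\bar\Pi$, and the uniform coupling on class 0 has $f_\gamma=\gamma\log(3/n^2)$. This gives the claim about the minimizer. ∎

**Proof of Lemma 3.3.** Summing term by term and using the marginals of $X$, we get

$$\sum_r\omega_rh_r=L+mn+\frac{m|J|+n|I|+|I||J|}{\sigma},$$

$$\sum_r\omega'_rh'_r=3L+\frac{|H|}\sigma+n\Big(m+\frac{2|I|}{\mu(I)}\Big)+m\Big(n+\frac{2|J|}{\nu(J)}\Big).$$

Neither sum depends on $X$. Put $S=(m|J|+n|I|)/\tau$. Then $|I||J|\le\tau S/2$ and $|H|\le\tau S$, so $Z\le4L+3mn+32S$. By (3), $S\le2mn+(m+n)/\tau$, which gives the bound.

Expanding $h_r$ and $h'_r$ writes the sampling law as a mixture of nine laws with fixed weights. In each of them, every index is drawn from a fixed distribution or in proportion to the entries of one row or column of $X$. For example, the term $\omega_r/(\sigma\mu_ib_l)$ draws $i$ uniformly, $j$ from row $i$ of $X$, $k$ from $a$, and $l$ uniformly from $J$. Binary trees of partial sums, one for each row, column and fixed distribution, support each draw and each entry change in $O(\log n)$ operations. ∎

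## C Proofs for Section 4

Fix $X\in\Pi$ and let $X^+$ be the result of one iteration. In the three lemmas below, expectations are over this iteration. Let $\mathcal A$ be the set of active gradient moves, and define

$$V=\sum_{r\in\mathcal A}\omega_r\theta_r^2,\qquad\lambda=\sum_{e\text{ low}}w_e,\qquad\mathcal E=Z\,\mathbb E[F(X)-F(X^+)].$$

**Lemma C.1 (Descent).** *Every move satisfies $X^+\in\Pi$ and $F(X^+)\le F(X)$. Moreover,*

$$\mathcal E\ge\eta V/2+\lambda/8.$$

*Proof.* All moves preserve the marginals. The term of $R$ at cell $e$ is nonincreasing in $X_e$, and its derivative is $(16/W_e)$-Lipschitz.

Consider an active gradient move. Its side cells lie in $H$, and the definition of $W$ gives

$$h_r\ge L+\frac1{X_{ij}}+\sum_{e\text{ side}}\frac1{W_e}.$$

Put $u=-\eta\theta_r/(h_rX_{ij})$, so that $|u|\le\frac14$. Then $X^+=X+tB_r$ with

$$t=-\kappa\eta\theta_r/h_r,\qquad \kappa=(\exp(u)-1)/u\in[\tfrac34,\tfrac32],$$

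where $\kappa=1$ if $u=0$. We have $X^+_{ij}=X_{ij}\exp(u)>0$. At each side cell, $|t|\le3/(8h_r)<W_e/2\le X_e$. Thus $X^+\in\Pi$. The cell $(i,j)$ carries no penalty, so

$$F(X^+)-F(X)\le t\theta_r+8h_rt^2=-\kappa(1-8\eta\kappa)\frac{\eta\theta_r^2}{h_r}\le-\frac{\eta\theta_r^2}{2h_r}.$$

Multiplying by $\omega_rh_r$ and summing, we see that gradient moves contribute at least $\eta V/2$ to $\mathcal E$.

Now consider an active refill move, with $t=1/(8h'_r)$. The donors are not low, so $l\ne j$ and $k\ne i$. Each donor loses at most one eighth of its value, so $X^+\in\Pi$. The parts of $F$ change as follows.

- The objective $f$ increases by at most $4t+Lt^2/2$.
- The penalty at $(i,j)$ changes by at most $-8t+8t^2/W_{ij}$.
- The penalty at $(k,l)$ does not increase.
- The penalty at a donor $e$ is initially zero. If it becomes positive, then $W_e>X_e-t\ge X_e/2$, and its new value is at most $8t^2/W_e\le16t^2/X_e$.

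Altogether,

$$F(X^+)-F(X)\le-4t+16h'_rt^2=-\frac1{4h'_r}.$$

By (4), cells with $X_e<W_e$ carry at most a quarter of the mass of any row or column. The active refill moves thus have total weight $\sum\omega'_r\ge\frac9{16}\lambda$. They contribute at least $\frac9{64}\lambda\ge\lambda/8$ to $\mathcal E$. ∎

Define the *reduced gradient* by $\bar G_{ij}=\sum_{k,l}a_kb_l\,\theta_{(i,j,k,l)}$. Clearly $|\bar G_{ij}|\le36$.

**Lemma C.2 (Reduced gradient).** *There are vectors $\alpha,\beta$ with $\bar G_{ij}=\partial_{ij}F(X)-\alpha_i-\beta_j$. For every $Y\in\bar\Pi$,*

$$\sum_{e\in H:\ \bar G_e\ne0}Y_e\le4\tau,\qquad\sum_{r\text{ has a low side cell}}Y_{ij}a_kb_l\le\lambda,\tag{6}$$

*where the second sum runs over gradient moves.*

*Proof.* The first claim follows by averaging $\theta_r=\partial_{ij}F-\partial_{il}F-\partial_{kj}F+\partial_{kl}F$ over $k$ and $l$.

If $I=\{k\}$, then $\bar G$ vanishes on row $k$. Otherwise the rows in $I$ have mass below $2\tau$, by (3). The same holds for columns, which proves the first inequality.

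Under the probability weights $Y_{ij}a_kb_l$, the three side cells have laws $\mu b^\top$, $a\nu^\top$ and $ab^\top$. These laws sum to $w$, so a union bound proves the second inequality. ∎

For a fixed $Y\in\bar\Pi$, define

$$D(X)=\sum_{e\notin H}\Big(Y_e\log\frac{Y_e}{X_e}-Y_e+X_e\Big).$$

The summand is nonnegative at every cell, so $0\le D(X)\le\mathrm{KL}(Y\|X)$.

**Lemma C.3 (Potential).** *The function $\Phi=D+9F$ satisfies*

$$Z\,\mathbb E[\Phi(X^+)-\Phi(X)]\le-\eta\langle\nabla F(X),X-Y\rangle+2\tau.$$

*Proof.* An active gradient move changes only one cell outside $H$, namely $(i,j)$. With $u$ as in Lemma C.1,

$$D(X^+)-D(X)=-Y_{ij}u+X_{ij}(\exp(u)-1)\le(X_{ij}-Y_{ij})u+X_{ij}u^2.$$

Multiply by $\omega_rh_r$, use $1/h_r\le X_{ij}$, and sum. Gradient moves then contribute at most

$$-\eta\sum_{r\in\mathcal A}a_kb_l\theta_r(X_{ij}-Y_{ij})+\eta^2V\tag{7}$$

to $Z\,\mathbb E[D(X^+)-D(X)]$.

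If the sum in (7) ran over all gradient moves, it would equal $\langle\bar G,X-Y\rangle$. This is $\langle\nabla F(X),X-Y\rangle$, because $X-Y$ has zero marginals. We bound the omitted terms by applying (6) to both $X$ and $Y$.

- The terms with $(i,j)\in H$ sum to $\sum_{e\in H}\bar G_e(X_e-Y_e)$, which has absolute value at most $36\cdot8\tau$.
- Every other omitted move has a low side cell. These terms sum to at most $36\cdot2\lambda$ in absolute value.

As $\eta=1/144$, expression (7) is at most

$$-\eta\langle\nabla F(X),X-Y\rangle+2\tau+\lambda/2+\eta^2V.$$

For an active refill move, put $t=1/(8h'_r)$. The cell $(i,j)\in H$ does not appear in $D$. The increase at $(k,l)$ adds at most $t$ to $D$. A donor $e$ adds at most $-Y_e\log(1-t/X_e)\le2tY_e/X_e$. Refill moves therefore contribute at most

$$\frac18\sum_{(i,j)\text{ low}}w_{ij}\sum_{k,l}\frac{X_{il}}{\mu_i}\frac{X_{kj}}{\nu_j}\Big(1+\frac{2Y_{il}}{X_{il}}+\frac{2Y_{kj}}{X_{kj}}\Big)=\frac{5\lambda}8.$$

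The equality holds because $X$ and $Y$ both have marginals $\mu,\nu$.

By Lemma C.1, $9\lambda/8+\eta^2V\le9\mathcal E$. The term $9F$ in $\Phi$ contributes exactly $-9\mathcal E$, which completes the proof. ∎

**Proof of Theorem 4.1.** Any two points of $\bar\Pi$ have $\ell_1$ distance at most 2. Hence $F$ varies by at most $2+2\tau\le3$ on $\bar\Pi$. Summing Lemma C.3 over the iterations and dividing by $\eta K$ gives

$$\frac1K\sum_{s<K}\mathbb E\langle\nabla F(X_s),X_s-Y\rangle\le288\,\tau+\frac{144\,Z\,(\mathrm{KL}(Y\|X_0)+27)}K.\tag{8}$$

This inequality does not use convexity of $f$.

Now take $Y=X^*$. Convexity of $F$ and Lemma C.1 give

$$\langle\nabla F(X_s),X_s-X^*\rangle\ge F(X_s)-F(X^*)\ge f(X_K)-f^*-2\tau,$$

which proves the first claim. Since $X^*_{ij}\le\nu_j$, we have $\mathrm{KL}(X^*\|\mu\nu^\top)\le\sum_i\mu_i\log(1/\mu_i)\le\log m$. The bound on $K$ follows from Lemma 3.3. ∎

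**Proof of Theorem 4.2.** Convexity of $R$ gives $\langle\nabla R(X),X-Y\rangle\ge R(X)-R(Y)\ge-2\tau$. The second inequality therefore follows from (8).

For the first, insert the vectors of Lemma C.2 into (2):

$$\|\mathrm{grad}f(X)\|_X^2\le\sum_eX_e(\bar G_e+P_e)^2\le2\sum_eX_e\bar G_e^2+2\sum_eX_eP_e^2.$$

Jensen's inequality and (6) give

$$\sum_{e\notin H}X_e\bar G_e^2\le V+36^2\lambda,\qquad\sum_{e\in H}X_e\bar G_e^2\le36^2\cdot4\tau.$$

A nonzero price requires $X_e<W_e$, so $\sum_eX_eP_e^2\le64\tau$ by (4). With Lemma C.1, we obtain

$$\|\mathrm{grad}f(X)\|_X^2\le2V+2592\lambda+10496\tau\le144^2(\mathcal E+\tau).$$

The expectations of $\mathcal E$ along the iterates telescope to at most $3Z$. ∎

## D Proofs for Section 5

Both constructions use the smoothed maximum (Nesterov, 2005)

$$\phi_\delta(z)=\max\Big\{\langle p,z\rangle-\tfrac\delta2\|p\|_2^2:\ p\ge0,\ \textstyle\sum_tp_t=1\Big\},\qquad z\in\mathbb R^T.$$

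This function is convex and lies between $\max_tz_t-\delta/2$ and $\max_tz_t$. Its gradient is the maximizer $p$, which is $(1/\delta)$-Lipschitz in the Euclidean norm.

The maximizer has the form $p_t=(z_t-c)_+/\delta$, and $p_t\le1$ forces $c\ge\max_tz_t-\delta$. This gives the following property.

**Locality.** Coordinates with $z_t\le\max_sz_s-\delta$ have $p_t=0$. Deleting them changes neither the value of $\phi_\delta$ nor its other partial derivatives.

**Proof of Theorem 5.1.**

*The random instance.* Put $Q=\lfloor n/(2T)\rfloor$ and $\delta=1/(8nT)$. Choose cells $e(q,t)$, for $1\le q\le Q$ and $1\le t\le T$, uniformly at random subject to lying in distinct rows and distinct columns. Choose independent offsets $\xi_{qt}$ uniformly in $[0,\delta]$. Define

$$z_{qt}(X)=\xi_{qt}-2\delta t-X_{e(q,t)},\qquad f(X)=\sum_{q=1}^Q\phi_\delta\big(z_{q1}(X),\dots,z_{qT}(X)\big).$$

We call the data with a fixed $q$ a *chain*. The function $f$ is convex. The chosen cells are distinct, so $|\partial_ef|\le1$. A rectangle affects at most four of the $z_{qt}$, so $f\in\mathcal F(4/\delta)=\mathcal F(32nT)$.

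The chosen cells extend to a permutation. Placing mass $1/n$ on each cell of that permutation shows $f^*\le-Q(\delta+1/n)$. Since $\phi_\delta(z)\ge z_T-\delta/2$ and $2\delta T=1/(4n)$,

$$f(\hat X)-f^*\ge\sum_{q=1}^Q\Big(\frac3{4n}-\hat X_{e(q,T)}\Big).$$

It suffices to prove, for each $q$, that

$$\mathbb E\hat X_{e(q,T)}\le\frac1{2n}.\tag{9}$$

Indeed, the expected error is then at least $Q/(4n)\ge1/(16T)$, and some instance has at least this expected error.

*Phases.* Fix $q$, and condition on all other chains and on the randomness of the method. Write $c_t=e(q,t)$, $\xi_t=\xi_{qt}$ and $z_t=z_{qt}$. After the method stops, let it continue with dummy reads that do not affect its output.

We divide an initial part of the run into phases $t=1,\dots,T-1$. Let $\tilde X$ be the stored matrix at the start of phase $t$. Call the phase *hidden* if

$$\tilde X_{c_t}\le\delta/2\qquad\text{and}\qquad\zeta:=\xi_t-\tilde X_{c_t}\in[0,\delta/2].$$

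A phase that is not hidden ends immediately and contains no operation. A hidden phase ends just before its first operation that names $c_t$.

During a hidden phase, $z_t=\zeta-2\delta t$ is constant. For $s>t$, nonnegativity of the stored matrix gives

$$z_s\le\delta-2\delta s\le z_t-\delta.$$

By locality, every answer in this phase can be computed from $(c_s,\xi_s)_{s<t}$ and $\zeta$ alone. By induction, the run through the end of phase $t$ is determined by $(c_s,\xi_s)_{s\le t}$.

*Each phase is long with constant probability.* Condition on $(c_s,\xi_s)_{s<t}$ and suppose phase $t$ starts. This fixes $\tilde X$. The cell $c_t$ is uniform among the cells that avoid the rows and columns already conditioned on, and there are at least $n^2/4$ such candidates. At most $4/\delta\le n^2/8$ cells have mass above $\delta/2$. So at least half of the candidates, and at least $n^2/8$ of them, have mass at most $\delta/2$. Call these candidates *light*.

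For each light value of $c_t$, the phase is hidden with probability exactly $\frac12$, and $\zeta$ is then uniform on $[0,\delta/2]$. The phase is therefore hidden with probability at least $\frac14$. Given that it is hidden, $c_t$ is uniform among the light candidates and independent of $\zeta$.

Given $\zeta$ as well, the method names a fixed sequence of cells until it reaches $c_t$. The first $\lfloor n^2/16\rfloor$ cells of this sequence miss $c_t$ with probability at least $\frac12$. Call a phase *long* if it contains at least $\lfloor n^2/16\rfloor$ operations. If a phase never ends, declare all later phases long. We have shown that each phase is long with conditional probability at least $\frac18$.

*The last cell is not found.* The number of long phases stochastically dominates a $\mathrm{Binomial}(T-1,\frac18)$ variable. By Chebyshev's inequality, it is below $(T-1)/16$ with probability at most $28/(T-1)\le\frac14$. In the stated range of $n$ and $T$,

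$$\lfloor n^2/16\rfloor\,(T-1)/16\ge n^2T/300.$$

Hence, with probability at least $\frac34$, the method stops within phases $1,\dots,T-1$. This event, and the output on this event, are determined by $(c_s,\xi_s)_{s<T}$. Given these data, $c_T$ is uniform on at least $n^2/4$ cells. The output has total mass 1 and entries at most $1/n$, so

$$\mathbb E\hat X_{c_T}\le\frac4{n^2}+\frac14\cdot\frac1n\le\frac1{2n}.$$

This proves (9). ∎

**Proof of Theorem 5.2.** The hypothesis gives $4T\le n$. For $1\le t\le T$, define

$$g_t(x)=\cos\big(2\pi(2t-1)x/n\big)\ \text{ on }\mathbb Z_n,\qquad [A_t]_{ij}=g_t(i+j).$$

The functions $g_t$ are orthogonal, have mean square $\frac12$, and satisfy $g_t(x+n/2)=-g_t(x)$. For every $y\in\mathbb R^T$ there is thus an $x$ with $\sum_ty_tg_t(x)\le-\|y\|_2/\sqrt2$. The coupling with mass $1/n$ on each cell satisfying $i+j\equiv x$ then shows

$$\min_{X\in\bar\Pi}\Big\langle\sum_ty_tA_t,X\Big\rangle\le-\|y\|_2/\sqrt2.\tag{10}$$

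We may assume that the method makes exactly $T-1$ queries $X_1,\dots,X_{T-1}$, and we put $X_T=\hat X$. When $X_t$ is presented, consider the matrices $\pm A_s$ whose index $s$ has not yet been used. Let $U_t$ be one that maximizes the inner product with $X_t$. Then $\langle U_t,X_t\rangle\ge0$. Define

$$\delta=\tfrac14T^{-3/2},\qquad z_t(X)=\langle U_t,X\rangle-\delta t,\qquad f(X)=\phi_\delta(z(X)).$$

For $s>t$ we have $z_s(X_t)\le z_t(X_t)-\delta$. By locality, the answer at $X_t$ depends only on $U_1,\dots,U_t$, so the construction is consistent.

The function $f$ is convex and $|\partial_ef|\le1$. Since $|\langle U_t,B_r\rangle|\le4$, its smoothness along rectangles is at most $16T/\delta=64T^{5/2}\le n^2$.

Every probability vector in $\mathbb R^T$ has Euclidean norm at least $1/\sqrt T$. The minimax theorem and (10) therefore give

$$\min_{X\in\bar\Pi}\max_t\langle U_t,X\rangle\le-1/\sqrt{2T}.$$

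Hence $f^*\le-1/\sqrt{2T}-\delta$. On the other hand, $f(\hat X)\ge z_T(X_T)-\delta/2\ge-\delta T-\delta/2$. Subtracting,

$$f(\hat X)-f^*\ge\Big(\frac1{\sqrt2}-\frac14\Big)\frac1{\sqrt T}\ge\frac1{3\sqrt T}.\qquad∎$$
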